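\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\def\vy{{\bf y}}
\def\tr{{\rm tr}}
\def\E{{\rm E}}
\def\Dir{{\rm Dir}_0}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\stat}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\rf}{\smallskip\noindent}

\begin{document}

\title{Global well-posedness of the likelihood and ``Gibbs-energy'' estimating equations for fitting Mat\'ern models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ equispaced observations of a Gaussian Mat\'ern process, with or without an additive white noise. The variance, the range, the regularity index $\nu$ and the noise variance may all be unknown, the last three lying in arbitrary compact intervals. We prove that, for every grid-step and every true parameter, the exact likelihood has a single critical point, and thus a single local maximum, with probability tending to $1$. Versions for multidimensional grids are also obtained. We then study Girard's ``Gibbs-energy and empirical-variance'' equations, and we settle his conjecture that they are well-posed for every grid-step. Without noise it is true, globally, and for scattered sites in any dimension. With a noise of known variance it is false: each grid has a critical signal-to-noise ratio. If the noise variance is estimated too, the root is again unique, and the inefficiency relative to maximum likelihood is bounded, over all grid-steps and noise levels, by a function of $\nu$ which tends to $1$ as $\nu\to1/2$.
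\end{abstract}

\section{Introduction}

We consider a centered stationary Gaussian field on $\mathbb R^d$, of variance $\tau^2$, whose autocorrelation at distance $r$ is the Mat\'ern function
$$
K_{\nu,\theta}(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\theta r)^\nu{\cal K}_\nu(\theta r).
\eqno(1.1)
$$
Here ${\cal K}_\nu$ is the modified Bessel function, $\nu>0$ is the regularity index and $\theta>0$ is the inverse range. The field is observed at $n$ distinct sites $x_1,\dots,x_n$, with independent Gaussian errors of variance $\sigma^2\ge0$. Writing $\eta=(\tau^2,\theta,\nu,\sigma^2)$, and $\eta_0$ for the true value (with $\tau_0>0$), the data are
$$
\vy\sim N(0,\Sigma_{\eta_0}),\qquad \Sigma_\eta=\tau^2R_{\nu,\theta}+\sigma^2I_n,\qquad [R_{\nu,\theta}]_{ij}=K_{\nu,\theta}(|x_i-x_j|).
\eqno(1.2)
$$
Except in Theorem 4.1, the sites fill a cube of the grid $\delta\mathbb Z^d$, and $n\to\infty$ at fixed $\delta>0$.

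For known $\nu$ and $\sigma$, Girard (2016) and Girard (2009; version 3 is always meant) studied a simple alternative to maximum likelihood (ML). One estimates $\tau^2$ by the corrected empirical variance $\hat\tau^2=\vy^T\vy/n-\sigma^2$. If $\sigma=0$, the GE-EV method then chooses $\theta$ so that the Gibbs energy $\vy^TR_{\nu,\theta}^{-1}\vy/n$ equals $\hat\tau^2$. If $\sigma>0$, let $b=\tau^2/\sigma^2$ be the signal-to-noise ratio (SNR). The conditional version, CGEM-EV, solves in $\theta$, at $b=\hat\tau^2/\sigma^2$,
$$
H_n(b,\theta):=n^{-1}\left(\sigma^{-2}\,\vy^TA(I_n-A)\vy-\tr A\right)=0,\qquad A=bR_{\nu,\theta}(I_n+bR_{\nu,\theta})^{-1}.
\eqno(1.3)
$$
Girard (2009) shows that, for $d=1$ and small $\delta$, some root of (1.3) is consistent, and nearly efficient for moderate $\nu$. He leaves open the number of roots, the efficiency at finite $\delta$ and the case of unknown $\sigma$. He also conjectures (his Remark 3.2) that the limiting slope of the equation at the true parameter is never zero.

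The question of multiple roots is older, and more important, for the likelihood itself. The Mat\'ern log-likelihood is not concave, and it is usually maximized by a local search. Asymptotic theory describes a consistent root or the global maximizer; see Mardia and Marshall (1984) and Bachoc (2014), and, for infill sampling, Tang et al.\ (2021) and Simas and Wallin (2026). It does not say that a local search will find this point. Warnes and Ripley (1987) reported multimodal likelihoods, and Mardia and Watkins (1989) related the phenomenon to the spherical model. Stein (1999, Chapter 6) remarked that he knew no Mat\'ern example.

The closest positive results that we know are the following two. Dietrich (1991) gave conditions for asymptotic unimodality when the range is {\it known}. \AA str\"om and S\"oderstr\"om (1974) proved that the limiting likelihood of a correctly specified ARMA model has no false local maximum. Their algebraic argument is relevant when $\nu=1/2$ is known. For other $\nu$, a sampled Mat\'ern process is a constrained ARMA series or is not ARMA at all.

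Our main result (Theorem 3.1) answers the question for Mat\'ern time-series: with all four parameters unknown, and for any $\delta$, the likelihood is unimodal in large samples. The proof rests on a total positivity property which survives aliasing (Section 2). Theorem 3.3 treats multidimensional grids. Section 4 takes up Girard's three questions and his conjecture. All proofs are in the Appendix.

\section{Further notations and some positivity properties of the Mat\'ern family}

Let $\gamma=\gamma_{\nu,\theta}$ denote the gamma density $\theta^{2\nu}t^{\nu-1}e^{-\theta^2t}/\Gamma(\nu)$ on $(0,\infty)$, and also the corresponding law. It is classical that $K_{\nu,\theta}(r)=\int e^{-r^2/4t}\gamma(dt)$. Put
$$
p(\lambda,t):=\sum_{j\in\mathbb Z}e^{-\delta^2j^2/4t}\cos j\lambda\quad(t>0),\qquad p(\lambda,0):=1.
$$
This is a heat kernel on the circle, and $0<p(\lambda,t)\le1+2\sqrt{\pi t}/\delta$. The spectral density of the gridded observations, multiplied by $(2\pi)^d$, is
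$$
f_\eta=\sigma^2+\tau^2g_{\nu,\theta},\qquad g_{\nu,\theta}(\lambda)=\int\prod_{i=1}^dp(\lambda_i,t)\,\gamma(dt).
\eqno(2.1)
$$
We write $\av{\cdot}$ for the average over $\lambda\in[0,\pi]^d$, so that $\av{g_{\nu,\theta}}=1$. We often write $f,g,\Sigma$ for the candidate quantities and $f_0,g_0,\Sigma_0$ for the true ones.

For a signed measure $\mu$ on $[0,\infty)$ with $\int(1+t)\,d|\mu|<\infty$, let $P\mu(\lambda):=\int p(\lambda,t)\mu(dt)$. When $d=1$,
$$
f_\eta=P\mu_\eta,\qquad \mu_\eta:=\sigma^2\,\Dir+\tau^2\gamma_{\nu,\theta},
$$
where $\Dir$ is the unit mass at $0$. We say that $\mu$ has the {\it pattern} $(\epsilon_1,\dots,\epsilon_m)$, a sequence of alternating signs, if $[0,\infty)$ can be split into consecutive intervals $I_1,\dots,I_m$ such that $\epsilon_i\mu$ is a nonzero positive measure on $I_i$. The case $I_1=\{0\}$ is allowed.

\stat{Lemma 2.1.} {\it If $0\le\lambda_1<\dots<\lambda_m\le\pi$ and $0\le t_1<\dots<t_m$, then $\det[p(\lambda_i,t_j)]$ is nonzero, and its sign depends only on $m$. For $t<t'$, the ratio $p(\lambda,t')/p(\lambda,t)$ is strictly decreasing in $\lambda\in[0,\pi]$. In particular $g$ is strictly decreasing when $d=1$.}

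\stat{Lemma 2.2.} {\it Let $\mu$ have the pattern $(\epsilon_1,\dots,\epsilon_m)$.

\noindent 1) $P\mu$ has at most $m-1$ zeros in $[0,\pi]$.

\noindent 2) Let $w$ be a positive continuous function on $[0,\pi]$, and $q(t):=\av{w\,p(\cdot,t)\,P\mu}$. There are no points $0\le t_1<\dots<t_m$ such that $\epsilon_jq(t_j)\le0$ for all $j$.}

\bigskip
Lemma 2.1 is an instance of the total positivity, in time and space, of a diffusion started at an end-point (see Karlin 1964). We prove it because we need strictness and the value $t=0$, which carries the noise. Lemma 2.2 is a form of the variation-diminishing property (Karlin 1968). The point for us is that the weight $w$ is arbitrary, so that it may depend on the candidate parameter.

The next lemma restates the self-decomposability of the Student laws (Grosswald 1976, Ismail 1977, Halgreen 1979), whose characteristic functions are the functions (1.1).

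\stat{Lemma 2.3.} {\it For $\theta<\theta'$ and $s>0$, the function $x\mapsto\left(K_{\nu,\theta'}(|x|)/K_{\nu,\theta}(|x|)\right)^s$ is the characteristic function of a symmetric law on $\mathbb R^d$, for every $d$.}

\bigskip
Finally, define the normalized log-likelihood and its limit,
$$
\ell_n(\eta):=-\frac1{2n}\left(\log\det\Sigma+\vy^T\Sigma^{-1}\vy\right),\qquad L(\eta):=-\frac12\av{\log f+f_0/f}.
$$
The following convergences are classical (e.g.\ Azencott and Dacunha-Castelle 1986, for $d=1$).

\stat{Lemma 2.4.} {\it As $n\to\infty$, $\ell_n\to L$ and, for $k=0,1,2$,
$$
n^{-1}\left(\vy^T\Sigma^{-k}\vy-\tr\,\Sigma^{1-k}\right)\to\av{(f_0-f)f^{-k}}.
$$
These convergences, and those of the first two derivatives in $\eta$, hold in probability, uniformly on compact subsets of $\{\tau^2,\sigma^2\ge0,\ \tau^2+\sigma^2>0,\ \theta,\nu>0\}$.}

\section{Unimodality of the likelihood}

Let $\Theta,N\subset(0,\infty)$ and $S\subset[0,\infty)$ be any compact intervals containing $\theta_0$, $\nu_0$ and $\sigma_0^2$ respectively. Each of them may be a single point, in which case the parameter is known. The parameter set is
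$$
{\cal E}:=\{\eta\in[0,\infty)\times\Theta\times N\times S:\ \tau^2+\sigma^2>0\}.
$$
We call $\eta\in{\cal E}$ a {\it critical point} if $(\eta'-\eta)^T\nabla\ell_n(\eta)\le0$ for all $\eta'\in{\cal E}$. Every root of the likelihood equations is critical. So is every local maximizer, including those on the boundary of ${\cal E}$, for instance with a zero noise variance.

\stat{Theorem 3.1.} {\it Let $d=1$, and let $\delta$ and $\eta_0$ be arbitrary. With probability tending to $1$, $\ell_n$ has exactly one critical point in ${\cal E}$. This point is the global maximizer, and it converges in probability to $\eta_0$.}

\bigskip
On this event, any algorithm which converges to a critical point returns the ML estimate, whatever its starting value. The theorem comes from a property of $L$ which needs no compactness. We say that (P) holds at $\eta$ if
$$
\partial_{\tau^2}L>0,\quad{\rm or}\quad\tau^2\partial_{\tau^2}L<0,\quad{\rm or}\quad(\xi_0-\xi)\,\partial_\xi L>0\ \ \hbox{for some }\xi\in\{\theta,\nu,\sigma^2\}.
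\eqno({\rm P})
$$
In words: if $L$ cannot be increased to first order by changing the variance, then it can be increased by moving one of the other parameters {\it toward its true value}.

\stat{Theorem 3.2.} {\it Let $d=1$. For every $\delta$ and $\eta_0$, {\rm (P)} holds at every $\eta\ne\eta_0$ with $\tau^2+\sigma^2>0$.}

\bigskip
For $d\ge2$ the frequencies are no longer totally ordered. Two other arguments give the following.

\stat{Theorem 3.3.} {\it 1) Assume that $S=\{0\}$ and that one of $\nu,\theta$ is known. Then Theorem 3.1 holds for every $d$ and every $\delta$.

\noindent 2) Let $d\le3$ and $S\subset(0,\infty)$, all four parameters being possibly unknown. Let $B\subset(0,\infty)$ be a compact interval with $\tau_0^2$ in its interior. There is a $\bar\delta>0$ such that, for each $\delta<\bar\delta$, with probability tending to $1$, $\ell_n$ has exactly one critical point with $\tau^2\in B$. This point is the global maximizer over ${\cal E}$, and it is consistent.}

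\stat{Remark 3.4.} The proof of Theorem 3.2 uses only the determinants of order at most $4$ in Lemma 2.1. The kernel $e^{-\lambda t}$ also has nonzero determinants, and $\int e^{-\lambda t}\gamma(dt)=(1+\lambda/\theta^2)^{-\nu}$. Consider then the model
$$
\Sigma=\sigma^2I_n+\tau^2(I_n+\theta^{-2}\Delta)^{-\nu},
$$
where $\Delta$ is any positive semi-definite matrix with at least four distinct eigenvalues. Taking for $\av{\cdot}$ the average over these eigenvalues, the same proof shows that the expected log-likelihood satisfies (P) at every $\eta\neq\eta_0$, for finite $n$. When $\Delta$ is a graph Laplacian, this is a discrete Mat\'ern model in the spirit of Lindgren et al.\ (2011), with no restriction on the dimension.

\section{Well-posedness and inefficiencies of the Gibbs-energy equations}

In this section $\nu$ is known. Consider first, for known $\sigma\ge0$ and arbitrary sites, the equation in $\theta$
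$$
\vy^T(\hat\tau^2R_{\nu,\theta}+\sigma^2I_n)^{-1}\vy=n.
\eqno(4.1)
$$
For $\sigma=0$ this is the GE-EV equation. Write $\Sigma_\theta=\tau_0^2R_{\nu,\theta}+\sigma^2I_n$, and let $\|\cdot\|$ be the operator norm.

\stat{Theorem 4.1.} {\it 1) For any $n\ge2$ distinct sites in any $\mathbb R^d$, and any $\theta\ne\theta_0$,
$$
{\rm sign}(\theta_0-\theta)\left(\tr(\Sigma_\theta^{-1}\Sigma_0)-n\right)\ \ge\ \frac{\min\{1,(\theta_0/\theta)^{2\nu}\}}{\|\Sigma_{\min(\theta,\theta_0)}\|^2}\sum_{i,j}[\Sigma_\theta]_{ij}\,\big|[\Sigma_\theta-\Sigma_0]_{ij}\big|\ >0.
\eqno(4.2)
$$
2) Consider designs for which the number of sites in a unit ball is uniformly bounded, and at least $cn$ pairs of sites are at a distance belonging to $[r_1,r_2]$, where $c,r_1,r_2>0$ are fixed. Let $\theta_0$ be interior to $\Theta$. With probability tending to $1$, (4.1) has exactly one root $\hat\theta$ in $\Theta$, and $\hat\theta-\theta_0=O_P(n^{-1/2})$.}

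\bigskip
Under the conditions of Part 2, (4.2) keeps the slope at $\theta_0$ of the normalized mean equation away from zero. This proves Girard's conjecture in the no-noise case, and in a global form. For $\theta<\theta_0$, the sign in (4.2) could also be deduced from Lemma 2.3 and Oppenheim's determinant inequality. For $\theta>\theta_0$, we take an entrywise square root and use the matrix convexity of the inverse (see Choi 1974). The rank-one case of that argument amounts to the variant of Schur's product theorem due to Vyb\'\i ral (2020).

The conditional equation (1.3) behaves differently. Let $d=1$, $\sigma>0$, $a=b_0g/(1+b_0g)$ and $h=\partial_\theta\log g$. By Theorem 3.1 of Girard (2009), $H_n(\hat\tau^2/\sigma^2,\theta)$ and its $\theta$-derivative converge in probability to
$$
H(\theta):=\av{a^2(g_0/g-1)}
$$
and to $H'(\theta)$. Note that $H(\theta_0)=0$ and $H'(\theta_0)=-\av{a_0^2h_0}$.

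\stat{Proposition 4.2.} {\it 1) For every $\delta$, $\nu$ and $\theta_0$, there is a value $b_0\in(0,\infty)$ for which $H'(\theta_0)=0$.

\noindent 2) If $b_0<1$ and $H'(\theta_0)<0$, there are $\theta_2>\theta_1>\theta_0$ such that the CGEM-EV equation has a root in $[\theta_1,\theta_2]$ with probability tending to $1$.}

\bigskip
So the conjecture is false for a noise of known variance. The asymptotic variance in Theorem 4.1 of Girard (2009) is a positive continuous function of $b_0$ divided by $H'(\theta_0)^2$, and thus it is unbounded near the critical SNR. His results are not contradicted, since his bound on $\delta$ depends on $b_0$. Below that bound $H'(\theta_0)<0$, so Part 2 gives a false root for every $b_0<1$.

In his Discussion, Girard (2009) suggests handling an unknown $\sigma$ by adding the likelihood equation for $\sigma^2$. Since (1.3) is the likelihood equation for $\tau^2$, the resulting system in $(\tau^2,\theta,\sigma^2)$ can be written
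$$
\vy^T\vy=\tr\,\Sigma,\qquad\vy^T\Sigma^{-1}\vy=n,\qquad\vy^T\Sigma^{-2}\vy=\tr\,\Sigma^{-1}.
\eqno(4.3)
$$
It involves no determinant and no derivative of $\Sigma$. It has neither of the two defects above.

\stat{Theorem 4.3.} {\it Let $d=1$, and let $(\tau_0^2,\theta_0,\sigma_0^2)$ be interior to a compact box of $(0,\infty)^3$.

\noindent 1) For every $\delta$, with probability tending to $1$, (4.3) has exactly one solution in this box. It is $\sqrt n$-consistent and asymptotically normal.

\noindent 2) For a linear combination of the three parameters, consider the ratio of its asymptotic variance under (4.3) to that under ML, $\sigma$ being unknown for both. Let $I(\nu,\delta\theta_0,b_0)$ be the largest such ratio. Then
$$
\bar I(\nu):=\sup_{\delta,\theta_0,b_0>0}I(\nu,\delta\theta_0,b_0)<\infty\quad\hbox{for every }\nu,\qquad\lim_{\nu\to1/2}\bar I(\nu)=\bar I(1/2)=1.
$$
3) $I\to1$ as $\delta\theta_0\to\infty$, uniformly in $b_0$. If $\delta\theta_0\to0$ and $b_0/(\delta\theta_0)\to\infty$, then
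$$
I\to{\rm ineff}(\nu):=\frac{C_{\nu+1}^2}{C_{2\nu+1/2}\,C_{3/2}},\qquad\hbox{where }\ C_\nu=\frac{\Gamma(\nu+1/2)}{\sqrt\pi\,\Gamma(\nu)}.
$$}

The last limit is Girard's constant; for instance ${\rm ineff}(3/2)=10/9$. Part 3 also gives a sufficient condition for it to apply when the SNR is small: $b_0$ may tend to zero, provided that it stays large compared to $\delta\theta_0$.

\section{Discussion}

For a correctly specified Mat\'ern time-series, false local maxima of the likelihood can occur only in small samples or outside any fixed set ${\cal E}$. Among the Gibbs-energy methods, GE-EV identifies the range on every design. For noisy series, the system (4.3) is safer than (1.3), and near the critical SNR it is more accurate even if $\sigma$ is known.

These statements are for $n\to\infty$ at fixed $\delta$, and we do not bound the required $n$. Three other limits should be noted. For $d\ge2$, we have not proved unimodality in all four parameters at an arbitrary grid-step. We claim nothing about the likelihood of (1.2) at irregular sites. Lastly, our bound $\bar I(\nu)$ is not explicit. Theorem 4.3 gives $\bar I(\nu)\ge{\rm ineff}(\nu)$, and it would be useful to know whether equality holds.

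\bigskip\bigskip
\noindent{\bf REFERENCES}

{\small
\rf Angenent, S., 1988. The zero set of a solution of a parabolic equation. J. Reine Angew. Math. 390, 79-96.

\rf \AA str\"om, K.J., S\"oderstr\"om, T., 1974. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. IEEE Trans. Automat. Control 19, 769-773.

\rf Azencott, R., Dacunha-Castelle, D., 1986. Series of Irregular Observations. Springer.

\rf Bachoc, F., 2014. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. J. Multivariate Anal. 125, 1-35.

\rf Choi, M.-D., 1974. A Schwarz inequality for positive linear maps on $C^*$-algebras. Illinois J. Math. 18, 565-574.

\rf Dietrich, C.R., 1991. Modality of the restricted likelihood for spatial Gaussian random fields. Biometrika 78, 833-839.

\rf Girard, D.A., 2009. Asymptotic near-efficiency of the ``Gibbs-energy (GE) and empirical-variance'' estimating functions for fitting Mat\'ern models -- II: Accounting for measurement errors via ``conditional GE mean''. arXiv:0909.1046, version 3.

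\rf Girard, D.A., 2016. Asymptotic near-efficiency of the ``Gibbs-energy and empirical-variance'' estimating functions for fitting Mat\'ern models -- I: Densely sampled processes. Statist. Probab. Letters 110, 191-197.

\rf Grosswald, E., 1976. The Student $t$-distribution of any degree of freedom is infinitely divisible. Z. Wahrsch. Verw. Gebiete 36, 103-109.

\rf Halgreen, C., 1979. Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions. Z. Wahrsch. Verw. Gebiete 47, 13-17.

\rf Harris, T.E., 1960. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 13-20.

\rf Ismail, M.E.H., 1977. Bessel functions and the infinite divisibility of the Student $t$-distribution. Ann. Probab. 5, 582-585.

\rf Karlin, S., 1964. Total positivity, absorption probabilities and applications. Trans. Amer. Math. Soc. 111, 33-107.

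\rf Karlin, S., 1968. Total Positivity. Stanford University Press.

\rf Lindgren, F., Rue, H., Lindstr\"om, J., 2011. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. J. Roy. Statist. Soc. B 73, 423-498.

\rf Mardia, K.V., Marshall, R.J., 1984. Maximum likelihood estimation of models for residual covariance in spatial regression. Biometrika 71, 135-146.

\rf Mardia, K.V., Watkins, A.J., 1989. On multimodality of the likelihood in the spatial linear model. Biometrika 76, 289-295.

\rf Simas, A.B., Wallin, J., 2026. Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

\rf Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging. Springer.

\rf Tang, W., Zhang, L., Banerjee, S., 2021. On identifiability and consistency of the nugget in Gaussian spatial process models. J. Roy. Statist. Soc. B 83, 1044-1070.

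\rf Vyb\'\i ral, J., 2020. A variant of Schur's product theorem and its applications. Adv. Math. 368, 107140.

\rf Warnes, J.J., Ripley, B.D., 1987. Problems with likelihood estimation of covariance functions of spatial Gaussian processes. Biometrika 74, 640-642.

}

\bigskip\bigskip
\noindent{\large\bf APPENDIX}

\stat{Proof of Lemma 2.1.} We use Sturm's theorem, in the form given by Angenent (1988). Let $W(u,x)$ be a nonzero solution of $W_u=W_{xx}$ for $x\in[0,\pi]$, with $W_x=0$ at both ends. The number of sign changes of $W(u,\cdot)$ is nonincreasing in $u$. The number $z(u)$ of its zeros in $[0,\pi]$ is finite for $u>0$ and nonincreasing. Moreover, if $W=W_x=0$ at some $(u,x)$, then $z(u')>z(u'')$ whenever $0<u'<u<u''$.

Suppose that $\sum_ic_ip(\lambda_i,t_j)=0$ for all $j$, with $(c_i)\ne0$. Take
$$
W(u,x)=\sum_ic_i\Big(1+2\sum_{k\ge1}e^{-uk^2}\cos k\lambda_i\,\cos kx\Big),
$$
the solution issued from masses $\pi c_i$ at the points $\lambda_i$. It is a pointwise limit of solutions issued from $m$ disjoint smooth bumps. Hence $W(u,\cdot)$ has at most $m-1$ sign changes.

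For each $t_j>0$ put $u_j=\delta^2/4t_j$. Then $W=W_x=0$ at $(u_j,0)$. The times at which a multiple zero exists are isolated in $(0,\infty)$, so we can choose a time $u_*$, smaller than all the $u_j$, at which all zeros are simple. They are then interior sign changes, and $z(u_*)\le m-1$. Now $z$ drops at each $u_j$. If $t_1>0$, this gives $z(u)\le-1$ for large $u$, which is absurd. If $t_1=0$, it gives $z(u)=0$ for large $u$. But then $\sum c_i=0$, so $W(u,\cdot)$ has mean zero and must vanish somewhere.

The determinant is thus nonzero. Its sign is constant because the set of ordered arguments is connected. For $m=2$ the sign is read from $t_1=0$ and $p(0,t_2)>p(\pi,t_2)$. \hfill$\Box$

\stat{Proof of Lemma 2.2.} Put $P_i(\lambda)=\int_{I_i}p(\lambda,t)|\mu|(dt)$, so that $P\mu=\sum\epsilon_iP_i$. By multilinearity, each $r\times r$ minor of $[P_i(\lambda_j)]$, for increasing $\lambda_j$, has the strict sign of the determinants of order $r$ in Lemma 2.1. The case $r=m$ gives Part 1.

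Let $t_1<\dots<t_m$ and $M_{ji}=\av{w\,p(\cdot,t_j)P_i}$. By the integral Cauchy--Binet formula, an $r\times r$ minor of $M$ is the integral, over $\lambda_1<\dots<\lambda_r$ and with a positive weight, of a product of two determinants of the same strict sign. So all minors of $M$ are positive. With $D={\rm diag}(\epsilon_i)$, Cramer's rule shows that $(DMD)^{-1}$ has positive entries. This matrix maps the vector $(\epsilon_jq(t_j))_j$ to $(1,\dots,1)^T$. Hence some $\epsilon_jq(t_j)$ is positive. \hfill$\Box$

\stat{Proof of Lemma 2.3.} Since $(x^\nu{\cal K}_\nu)'=-x^\nu{\cal K}_{\nu-1}$, we have $-\theta\,\partial_\theta\log K_{\nu,\theta}(r)=\psi(\theta^2r^2)$, where
$$
\psi(z):=\frac{\sqrt z\,{\cal K}_{\nu-1}(\sqrt z)}{{\cal K}_\nu(\sqrt z)}=\frac4{\pi^2}\int_0^\infty\frac z{z+x^2}\,\frac{dx}{x\,(J_\nu^2(x)+Y_\nu^2(x))}.
$$
The second equality is the formula of Grosswald (1976) and Ismail (1977), with $J_\nu,Y_\nu$ the Bessel functions. So $\psi$ is a Bernstein function vanishing at $0$, and so is $\Psi(z)=\int_\theta^{\theta'}\psi(u^2z)\,du/u$. Therefore $e^{-s\Psi}$ is completely monotone. The function of the lemma equals $e^{-s\Psi(|x|^2)}$, and is thus a mixture of centered Gaussian characteristic functions. \hfill$\Box$

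\stat{Proof of Lemma 2.4.} By (2.1), $f$ is positive, and $f$ and its $\eta$-derivatives are continuous in $(\lambda,\eta)$. Let $T(F)$ be the (multilevel) Toeplitz matrix with symbol $F$, so that $\Sigma=T(f)$ and $\|T(F)\|\le\sup|F|$. In the Frobenius norm, $\|T(F)T(G)-T(FG)\|_{\rm F}^2=o(n)$. This is clear for trigonometric polynomials, and it extends to continuous symbols by uniform approximation. It implies $\|T(f)^{-1}-T(1/f)\|_{\rm F}^2=o(n)$. So the normalized trace of any product of such matrices and inverses tends to the average of the product of the symbols. Polynomial approximation of the logarithm treats $n^{-1}\log\det\Sigma$.

This gives the convergence of all the expectations. The random terms are of the form $\vy^TM\vy/n$ with $\|M\|$ bounded, so their variances are $O(1/n)$. Derivatives of order at most $3$ are bounded by $C(1+\vy^T\vy/n)$ on compact sets, which gives uniformity. \hfill$\Box$

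\bigskip
We prove Theorem 3.2 before Theorem 3.1.

\stat{Proof of Theorem 3.2.} Suppose that (P) fails at $\eta\ne\eta_0$. Put $\mu=\mu_{\eta_0}-\mu_\eta$, so that $f_0-f=P\mu$, and
$$
q(t)=\av{p(\cdot,t)\,(f_0-f)/f^2}.
$$
This function is continuous and bounded, and
$$
2\partial_{\sigma^2}L=q(0),\qquad2\partial_{\tau^2}L=\int q\,d\gamma,\qquad2\partial_\xi L=\tau^2\int q\,(\partial_\xi\log\gamma)\,d\gamma\quad(\xi=\theta,\nu).
$$
In particular
$$
(\sigma_0^2-\sigma^2)\,q(0)\le0.
\eqno({\rm A}.1)
$$
Let $\mu'$ be the restriction of $\mu$ to $(0,\infty)$. It is nonzero, since otherwise $f_0-f$ would be the nonzero constant $\sigma_0^2-\sigma^2$, contradicting (A.1). If $\tau=0$, $\mu'$ is positive. If $\tau>0$, then $\mu'=\tau^2(\varphi-1)\gamma$, where
$$
\log\varphi(t)=c+\kappa t+\beta\log t,\qquad\kappa=\theta^2-\theta_0^2,\quad\beta=\nu_0-\nu,
\eqno({\rm A}.2)
$$
and $c$ is a constant. This function has at most two zeros. So in all cases $\mu'$ has a pattern $(\epsilon_1,\dots,\epsilon_m)$ with $m\le3$. We claim that
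$$
\hbox{there are no points }0<t_1<\dots<t_m\hbox{ with }\epsilon_jq(t_j)\le0\hbox{ for all }j.
\eqno({\rm A}.3)
$$
If the atom $\sigma_0^2-\sigma^2$ is zero or has the sign $\epsilon_1$, then $\mu$ has the same pattern as $\mu'$, and Lemma 2.2 applies with $w=f^{-2}$. Otherwise $\mu$ has the pattern $(-\epsilon_1,\epsilon_1,\dots,\epsilon_m)$, and $-\epsilon_1q(0)\le0$ by (A.1). We then apply Lemma 2.2 to the points $0,t_1,\dots,t_m$. This proves (A.3).

If $\tau=0$, (A.3) says that $q>0$ on $(0,\infty)$. Then $\partial_{\tau^2}L>0$, a contradiction. So $\tau>0$, and the failure of (P) gives
$$
\int q\,d\gamma=0,\qquad\kappa\int tq\,d\gamma\le0,\qquad\beta\int q\log t\,d\gamma\le0.
\eqno({\rm A}.4)
$$

{\it Case $m=1$.} By (A.3), $\epsilon_1q>0$ on $(0,\infty)$. This contradicts (A.4).

{\it Case $m=2$.} Put $\tilde q=\epsilon_2q$. By (A.4) it has a zero $t_*>0$. By (A.3) it is negative on $(0,t_*)$ and positive on $(t_*,\infty)$. Hence $\int t\tilde q\,d\gamma=\int(t-t_*)\tilde q\,d\gamma>0$, and likewise $\int\tilde q\log t\,d\gamma>0$. Now (A.4) gives $\epsilon_2\kappa\le0$ and $\epsilon_2\beta\le0$, so $\epsilon_2\log\varphi$ is nonincreasing. But it passes from negative to positive values, a contradiction.

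{\it Case $m=3$.} Put again $\tilde q=\epsilon_2q$. The function $\epsilon_2\log\varphi$ has the successive signs $-,+,-$, which forces $\epsilon_2\kappa<0<\epsilon_2\beta$. So (A.4) gives
$$
\int T\tilde q\,d\gamma\le0\quad\hbox{for every }\ T(t)=c'-\kappa't+\beta'\log t\ \hbox{ with }\ \kappa',\beta'\ge0.
\eqno({\rm A}.5)
$$
By (A.3), $\tilde q$ is not identically zero, and $J=\{t>0:\tilde q(t)\ge0\}$ is an interval. By (A.4), $\tilde q$ takes both signs. Hence $J$ is of the form $(0,s]$, or $[s,\infty)$, or $[s,s']$ with $s<s'$. Take for $T$, respectively, $s-t$, or $\log(t/s)$, or $\log t$ minus its affine interpolant at $s$ and $s'$. Then $T\tilde q$ is nonnegative and not identically zero. This contradicts (A.5). \hfill$\Box$

\stat{Proof of Theorem 3.1.} The argument is written for any $d$; only its use of (P) requires $d=1$.

The eigenvalues of $R=R_{\nu,\theta}$ lie between $\min g$ and $\max g$, hence in a fixed compact subset of $(0,\infty)$. Put $v=\tau^2+\sigma^2$. In
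$$
2\partial_{\tau^2}\ell_n=n^{-1}\vy^T\Sigma^{-1}R\Sigma^{-1}\vy-n^{-1}\tr(\Sigma^{-1}R),
$$
the first term is of exact order $v^{-2}\vy^T\vy/n$ and the second of exact order $v^{-1}$, uniformly on ${\cal E}$. So there are constants $v_->0$ and $v_+>\max S$ such that, with probability tending to $1$, this derivative is positive for $v<v_-$ and negative for $v>v_+$. All critical points then lie in the compact convex set ${\cal E}'={\cal E}\cap\{v_-\le v\le v_+\}$, which we take to contain $\eta_0$. Also, $\ell_n$ attains its maximum over ${\cal E}$ there.

Averaging $f_\eta$ over $\lambda_2,\dots,\lambda_d$ gives $P\mu_\eta$. Hence, by Part 1 of Lemma 2.2, $f_\eta\ne f_0$ for $\eta\ne\eta_0$. Thus $\eta_0$ is the only maximizer of $L$, and global maximizers of $\ell_n$ are consistent by Lemma 2.4. In the same way, a nontrivial combination of the four derivatives of $f$ at $\eta_0$ averages to $P\mu$, for a nonzero measure $\mu=s\,\Dir+(c+\kappa t+\beta\log t)\gamma$. So it does not vanish identically, and the Hessian of $L$ at $\eta_0$, namely $-\frac12\av{\nabla f\,\nabla f^T/f^2}$, is negative definite.

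By Lemma 2.4, there is an open ball $O$ around $\eta_0$ such that, with probability tending to $1$, $\ell_n$ is strictly concave on $O\cap{\cal E}'$. It then has at most one critical point in this set. On the compact set ${\cal E}'\setminus O$, the continuous function
$$
\max\Big\{\partial_{\tau^2}L,\ -\tau^2\partial_{\tau^2}L,\ \max_{\xi\in\{\theta,\nu,\sigma^2\}}(\xi_0-\xi)\partial_\xi L\Big\}
$$
is positive by (P). With probability tending to $1$, the same is true with $\ell_n$ in place of $L$. Each term is a derivative in a direction which is feasible in ${\cal E}$. So no point of ${\cal E}'\setminus O$ is critical. \hfill$\Box$

\stat{Proof of Part 1 of Theorem 3.3.} By the preceding proof, it suffices to check (P) on ${\cal E}\setminus\{\eta_0\}$. Let $\E_\lambda$ be the expectation under the law proportional to $\prod_ip(\lambda_i,t)\gamma(dt)$. By Lemma 2.1, increasing one $\lambda_i$ multiplies its density by a strictly decreasing function of $t$. So $\E_\lambda\psi$ is strictly decreasing in each $\lambda_i$ whenever $\psi$ is strictly increasing.

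Let $\xi\in\{\theta,\nu\}$ be the unknown parameter. With $\varphi$ as in (A.2), we have $f_0/f=\E_\lambda\varphi$. Suppose that $\eta\ne\eta_0$ and $\partial_{\tau^2}L=0$, that is, $\av{\E_\lambda\varphi}=1$. Then $\xi\ne\xi_0$. The functions $\varphi$ and $\psi=(\xi_0-\xi)\partial_\xi\log\gamma$ are strictly monotone in $t$, in the same direction. For $\lambda$ uniform on $[0,\pi]^d$,
$$
2(\xi_0-\xi)\partial_\xi L=\av{(\E_\lambda\varphi-1)\,\E_\lambda\psi}={\rm cov}(\E_\lambda\varphi,\E_\lambda\psi).
$$
By the inequality of Harris (1960), two coordinatewise increasing functions of independent variables have a nonnegative covariance. Applying it conditionally on $\lambda_1$, our covariance is at least that of the two conditional means given $\lambda_1$. These are strictly monotone in the same direction, so their covariance is positive. \hfill$\Box$

\stat{Proof of Part 2 of Theorem 3.3.} It suffices to check (P) on $(B\times\Theta\times N\times S)\setminus\{\eta_0\}$ for small $\delta$. Suppose that it fails at points $\eta\ne\eta_0$, along a sequence $\delta\to0$. We pass to subsequences freely, and in particular we assume that $\eta$ converges.

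We use the variable $\omega=\lambda/\delta\in Q=[-\pi/\delta,\pi/\delta]^d$, and put $F^\sharp(\omega)=\sum_{k\in\mathbb Z^d}F(\omega+2\pi k/\delta)$. The aliasing formula reads $f=\sigma^2+s^\sharp$, where
$$
s(\omega)=c\,\delta^{-d}(\theta^2+|\omega|^2)^{-\alpha},\qquad\alpha=\nu+d/2,\qquad c=(4\pi)^{d/2}\tau^2\theta^{2\nu}\Gamma(\alpha)/\Gamma(\nu).
$$
On $Q$ we have $s^\sharp-s=O(\delta^{2\nu})$ and $s\le s^\sharp\le Cs$. Define
$$
\Lambda=\delta^{-d/(2\alpha)},\quad z=\sigma_0^2-\sigma^2,\quad v=\nu_0-\nu,\quad e=\theta_0^2-\theta^2,\quad u=\log(c_0/c)-2v\log\Lambda.
$$
Then $1\ll\Lambda\ll1/\delta$ and $(z,u,v,e)\ne0$.

{\it Step 1: $z\to0$, $v\log\Lambda$ is bounded, and $u\to0$.} The functions $\delta^ds^\sharp$ and $\delta^ds_0^\sharp$ are dominated on $Q$ by a fixed integrable function. The function $f^{-2}$ is bounded and tends to $0$ at each fixed $\omega$. Hence
$$
\delta^d\int_Q(f_0-f)f^{-2}=z\,\delta^d\int_Qf^{-2}+o(1).
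$$
The product of the left side with $z$ is nonpositive, because (P) fails. Moreover $\delta^d\int_Qf^{-2}$ has a positive limit, because $s^\sharp(\lambda/\delta)\to0$ for $\lambda\ne0$. So $z\to0$.

Put $a=s^\sharp/f$ on $Q$. The functions $x\mapsto a(\Lambda x)$ are dominated by $C\min(1,|x|^{-d-2\min N})$, and converge for $x\ne0$ to a positive limit $a_\infty(x)$. So the equation $\partial_{\tau^2}L=0$, together with $z\to0$, gives
$$
\Lambda^{-d}\int_Qa^2\,s_0^\sharp/s^\sharp\ \to\ \int_{\mathbb R^d}a_\infty^2>0.
\eqno({\rm A}.6)
$$
On $Q$, the ratio $s_0^\sharp/s^\sharp$ is of exact order $(1+|\omega|^2)^{-v}$. Restricting the integral to $\Lambda\le|\omega|\le2\Lambda$ shows that $\Lambda^{-2v}$ is bounded. If $\Lambda^{-2v}\to0$, then $v>0$, and the left side of (A.6) tends to $0$ by dominated convergence. So $v\log\Lambda$ is bounded, and so is $v\log\delta$. The ratio $s_0^\sharp/s^\sharp$ is then bounded on $Q$, and equals $\exp(u)+o(1)$ at $\omega=\Lambda x$. Now (A.6) gives $u\to0$.

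{\it Step 2: an ascent direction.} Put $l(\omega)=\log((\theta^2+|\omega|^2)/\Lambda^2)$. Then $s_0/s=\varphi_1\varphi_2$, where
$$
\varphi_1=\exp(u-vl),\qquad\varphi_2=\left(\frac{\theta^2+|\omega|^2}{\theta_0^2+|\omega|^2}\right)^{\alpha_0}.
$$
The function
$$
T=z+\Big(s\,\Big[u-vl-\frac{\alpha e}{\theta^2+|\omega|^2}\Big]\Big)^\sharp
$$
is the derivative of $f$ when $\sigma^2,\nu,\theta^2$ move with velocities $z,v,e$, and $\tau^2$ with a suitable velocity. Since (P) fails,
$$
\int_Q(f_0-f)\,T/f^2\le0.
\eqno({\rm A}.7)
$$
Keeping only the terms $k=0$ in the numerators, $(f_0-f)/f$ and $T/f$ become $D_1+D_2+D_3$ and $T_1+T_2+T_3$. These terms, and the sizes $n_j$ that we attach to them, are
\begin{align*}
D_1&=z/f,&T_1&=z/f,&n_1&=|z|\,\delta^{-d/2},\\
D_2&=(s/f)(\varphi_1-1),&T_2&=(s/f)(u-vl),&n_2&=(u^2+v^2)^{1/2}\Lambda^{d/2},\\
D_3&=(s/f)\,\varphi_1(\varphi_2-1),&T_3&=-(s/f)\,\alpha e/(\theta^2+|\omega|^2),&n_3&=|e|.
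\end{align*}
At a point $\omega+2\pi k/\delta$ with $\omega\in Q$ and $k\ne0$, we have
$$
s\le C\delta^{2\nu}|k|^{-2\alpha},\qquad\varphi_1\le C|k|^{2|v|},\qquad|l|\le C\log(|k|/\delta),\qquad|\varphi_2-1|\le C|e|\delta^2.
$$
So the omitted terms have an $L^2(Q)$ norm at most
$$
C\delta^{2\nu-d/2}\left\{(|u|+|v|)\log(1/\delta)+\delta^2|e|\right\}.
$$
This is $o(n_2+n_3)$, because $\delta^{-d/2}\le\Lambda^{d/2}\delta^{-\nu}$ and $d\le3$.

Let $(\rho_1,\rho_2,\rho_3)=(1/\delta,\Lambda,1)$. Extend the $D_j,T_j$ by $0$ outside $Q$, and discard any index with $n_j=0$. We claim that $\rho_j^{d/2}D_j(\rho_jx)/n_j$ and $\rho_j^{d/2}T_j(\rho_jx)/n_j$ converge in $L^2(\mathbb R^d)$, to limits whose inner product $m_j$ is positive. In each case this follows by dominated convergence.

For $j=1$, both limits are the same nonzero constant on $[-\pi,\pi]^d$.

For $j=2$, $u-vl$ is bounded on $Q$, so $|\varphi_1-1|\le C|u-vl|$. Also $|l(\Lambda x)|\le1+2\big|\log|x|\big|$, and $(u,v)\to0$. So both limits equal $a_\infty(x)(u_*-v_*\log|x|^2)$, for some unit vector $(u_*,v_*)$.

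For $j=3$, both functions are dominated by $C/(1+|x|^2)$, which is square integrable for $d\le3$. Pointwise, $s/f\to1$ and $\varphi_1$ tends to a positive constant. So both limits have everywhere the strict sign of $-e$.

The three scales $\rho_j$ separate, so the inner product of $D_i$ and $T_j$ is $o(n_in_j)$ for $i\ne j$. The left side of (A.7) therefore equals $\sum_j(m_j+o(1))n_j^2$. This is eventually positive, a contradiction. \hfill$\Box$

\stat{Proof of Theorem 4.1.} For $\zeta\in\mathbb R^d$ and an $n\times n$ matrix $M$, put $M^\zeta=U_\zeta MU_\zeta^*$, where $U_\zeta$ is the unitary matrix ${\rm diag}(e^{i\zeta\cdot x_j})$. If $\zeta$ is random with characteristic function $\chi$, then $\E M^\zeta$ has the entries $M_{ij}\,\chi(x_i-x_j)$. Write $\Sigma=\Sigma_\theta$.

{\it Part 1, $\theta<\theta_0$.} By Lemma 2.3 we may take $\chi=K_{\nu,\theta_0}/K_{\nu,\theta}$, so that $\Sigma_0=\E\Sigma^\zeta$. Since $\zeta$ is symmetric, $\E\,\tr((\Sigma^\zeta)^{-1}\Sigma)=\E\,\tr(\Sigma^{-1}\Sigma^\zeta)$. Hence
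$$
\tr(\Sigma^{-1}\Sigma_0)-n=\frac12\E\,\tr\left[\Sigma^{-1}(\Sigma^\zeta-\Sigma)(\Sigma^\zeta)^{-1}(\Sigma^\zeta-\Sigma)\right]\ge\frac{\E\|\Sigma^\zeta-\Sigma\|_{\rm F}^2}{2\|\Sigma\|^2}.
$$
The last numerator equals $2\sum_{i,j}\Sigma_{ij}[\Sigma-\Sigma_0]_{ij}$. As $K_{\nu,\theta}(r)$ is strictly decreasing in $\theta$ for $r>0$, this gives (4.2).

{\it Part 1, $\theta>\theta_0$.} Take now $\chi=(K_{\nu,\theta}/K_{\nu,\theta_0})^{1/2}$ and $Y=\E\Sigma_0^\zeta$. Then $\E Y^\zeta=\Sigma$ and $\|\Sigma\|\le\|Y\|\le\|\Sigma_0\|$. By symmetry,
$$
\E\,\tr\left(\Sigma_0(Y^\zeta)^{-1}\right)=\tr\left(\E[\Sigma_0^{-\zeta}]\,Y^{-1}\right)=n.
$$
Expanding the product, one checks that
$$
\E(Y^\zeta)^{-1}-\Sigma^{-1}=\Sigma^{-1}\,\E\left[(Y^\zeta-\Sigma)(Y^\zeta)^{-1}(Y^\zeta-\Sigma)\right]\Sigma^{-1}.
$$
Multiply by $\Sigma_0$ and take traces. Comparing the spectral densities on $\mathbb R^d$ gives $\Sigma_0\succeq(\theta_0/\theta)^{2\nu}\Sigma$, and thus $\Sigma^{-1}\Sigma_0\Sigma^{-1}\succeq(\theta_0/\theta)^{2\nu}\|\Sigma_0\|^{-1}I_n$. Therefore
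$$
n-\tr(\Sigma^{-1}\Sigma_0)\ge(\theta_0/\theta)^{2\nu}\,\|\Sigma_0\|^{-2}\,\E\|Y^\zeta-\Sigma\|_{\rm F}^2.
$$
Finally $\E\|Y^\zeta-\Sigma\|_{\rm F}^2=\sum_{i,j}(Y_{ij}^2-\Sigma_{ij}^2)$ and $Y_{ij}^2=\Sigma_{ij}[\Sigma_0]_{ij}$. This gives (4.2).

{\it Part 2.} Let $G_n(\tau^2,\theta)=\vy^T(\tau^2R_{\nu,\theta}+\sigma^2I_n)^{-1}\vy/n-1$ and $m_n(\theta)=\E G_n(\tau_0^2,\theta)$. The row sums of $\Sigma_\theta$ are uniformly bounded, hence so are the norms. In particular $\hat\tau^2-\tau_0^2=O_P(n^{-1/2})$. Since $\partial_\theta K_{\nu,\theta}(r)<0$ on the compact set $\Theta\times[r_1,r_2]$, (4.2) gives a constant $c'>0$ such that
$$
{\rm sign}(\theta_0-\theta)\,m_n(\theta)\ge c'|\theta-\theta_0|\ \hbox{ on }\Theta,\qquad\hbox{and thus }\ m_n'(\theta_0)\le-c'.
$$
For $(\tau^2,\theta)$ in a compact subset of $(0,\infty)^2$, the spectral densities on $\mathbb R^d$ have bounded ratios, and their parameter derivatives are bounded by a multiple of themselves. The covariance matrices inherit these bounds in the order $\preceq$. So $G_n+1$ and its derivatives of order at most $2$ are of the form ${\bf w}^TM{\bf w}/n$, with ${\bf w}=\Sigma_0^{-1/2}\vy$ and $\|M\|\le C$.

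As in Lemma 2.4, it follows that $G_n(\hat\tau^2,\theta)-m_n(\theta)$ and its $\theta$-derivative tend to $0$ uniformly in probability. Also $m_n''$ is bounded. So, with probability tending to $1$, $G_n(\hat\tau^2,\cdot)$ has a slope at most $-c'/2$ on a fixed neighborhood of $\theta_0$, and has the sign of $\theta_0-\theta$ outside it. It thus has exactly one root. The rate follows from $G_n(\hat\tau^2,\theta_0)=O_P(n^{-1/2})$. \hfill$\Box$

\stat{Proof of Proposition 4.2.} As $b_0\to0$, by Parseval's identity,
$$
b_0^{-2}\av{a_0^2h_0}\to\av{g_0^2h_0}=\sum_{j\in\mathbb Z}K_{\nu,\theta_0}(\delta|j|)\,\partial_\theta K_{\nu,\theta_0}(\delta|j|)<0.
$$
As $b_0\to\infty$, $\av{a_0^2h_0}\to\av{h_0}$. In the notation of the proof of Part 1 of Theorem 3.3, $h=2\nu/\theta-2\theta\,\E_\lambda t$. So $h_0$ is strictly increasing in $\lambda$, while $g_0$ is strictly decreasing. Hence $\av{h_0}=\av{h_0}\av{g_0}>\av{h_0g_0}=0$, the last equality because $\av g\equiv1$. Part 1 follows by continuity in $b_0$.

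For Part 2, choose $\theta_1>\theta_0$ with $H(\theta_1)<0$. With $F(x)=b_0^2x/(1+b_0x)^2$, we have $H(\theta)=\av{(F(g)-F(1))(g_0-g)}$. As $\theta\to\infty$, $(g-1)/(2K_{\nu,\theta}(\delta))\to\cos\lambda$ uniformly. Hence
$$
H(\theta)\sim2F'(1)\,K_{\nu,\theta}(\delta)\,K_{\nu,\theta_0}(\delta),\qquad F'(1)=b_0^2(1-b_0)/(1+b_0)^3>0.
$$
So $H(\theta_2)>0$ for some $\theta_2>\theta_1$. With probability tending to $1$, $H_n(\hat\tau^2/\sigma^2,\cdot)$ then changes sign between $\theta_1$ and $\theta_2$. \hfill$\Box$

\stat{Proof of Theorem 4.3.} {\it Part 1.} Let $\mu$ have a pattern of length at most $3$. Then $P\mu$ has at most two zeros. Since $g$ is strictly monotone, some nonzero polynomial in $g$ of degree at most $2$ changes sign exactly where $P\mu$ does. Therefore, for any positive continuous $f$,
$$
\hbox{the numbers }\av{g^kP\mu/f^2},\ k=0,1,2,\hbox{ are not all zero.}
\eqno({\rm A}.8)
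$$
For $f=\sigma^2+\tau^2g$, the functions $g^k/f^2$ and the functions $f^{-k}$ span the same space. As $\nu$ is known, $\beta=0$ in (A.2), so (A.8) applies to $\mu_{\eta_0}-\mu_\eta$ when $\eta\ne\eta_0$. Thus the limiting system $\av{(f_0-f)f^{-k}}=0$, $k=0,1,2$, has $\eta_0$ as its only root.

Put $g_+=g_{\nu+1,\theta}$. The three derivatives of $f$ span the same space as $1,g,g_+$. It consists of the functions $P\mu$ with $\mu=s\,\Dir+(c+\kappa t)\gamma$. So (A.8) also shows that the Jacobian of the limiting system at $\eta_0$ is invertible. Lemma 2.4 and the inverse function theorem now give existence, uniqueness and consistency.

At $\eta_0$, $\vy^T\Sigma^{-k}\vy-\tr\,\Sigma^{1-k}=\sum_il_i^{1-k}(w_i^2-1)$, where the $l_i$ are the eigenvalues of $\Sigma_0$ and the $w_i$ are independent standard normal variables. By Lindeberg's theorem, these three sums, divided by $\sqrt n$, are asymptotically normal with covariances $2\langle f_0^{1-k}f_0^{1-k'}\rangle$. Linearization completes Part 1.

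{\it Parts 2 and 3.} From now on, all functions are taken at $\eta_0$. In $L^2[0,\pi]$ consider
$$
V={\rm span}\{1/f,\ g/f\},\qquad U=V+{\rm span}\{g^2/f\},\qquad W=V+{\rm span}\{g_+/f\}.
$$
The derivatives of $\log f$ span $W$, and the inverse asymptotic covariance of ML is half their Gram matrix. By the above linearization, the inverse asymptotic covariance for (4.3) is half the Gram matrix of their projections on $U$. Hence $1/I$ is the squared cosine of the angle between the components of $g^2/f$ and $g_+/f$ orthogonal to $V$.

These spaces depend only on $\nu$, on $x=\delta\theta_0$ and on $r=b_0/(1+b_0)$, since we may take $f=1-r+rg$. They are also defined for $r=0$ and $r=1$. By (A.8), no nonzero element of $W$ is orthogonal to $U$. So $I$ is finite and continuous in $(\nu,x,r)\in(0,\infty)^2\times[0,1]$. For $\nu=1/2$, we have $g=\sinh x/(\cosh x-\cos\lambda)$ and $\partial_xg=g\coth x-g^2$. Then $U=W$ and $I=1$.

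It remains to examine sequences along which $\nu$ converges in $(0,\infty)$, $r$ is arbitrary, and $x$ tends to $\infty$ or to $0$.

{\it Case $x\to\infty$.} Let $\rho_j$ and $\rho_j\chi_j$ be the Fourier coefficients of $g$ and $g_+$. By the large-argument expansion of ${\cal K}_\nu$, uniformly in $j\ge1$, $\rho_j$ is of exact order $(jx)^{\nu-1/2}e^{-jx}$, and $\chi_j=jx/(2\nu)+O(1)$. So, uniformly in $\lambda$,
$$
f\to1,\qquad\frac{g-1}{2\rho_1}\to\cos\lambda,\qquad\frac{g_+-1-\chi_1(g-1)}{2\rho_2(\chi_2-\chi_1)}\to\cos2\lambda.
$$
Both $U$ and $W$ tend to ${\rm span}\{1,\cos\lambda,\cos2\lambda\}$, and $I\to1$.

{\it Case $x\to0$.} Use the variable $\omega=\lambda/x\in[0,\pi/x]$, and extend functions by $0$ to $(0,\infty)$. Put $X=1/(1+\omega^2)$, $\alpha=\nu+1/2$, $G=g/g(0)$ and $G_+=g_+/g_+(0)$. By the aliasing formula, $G/X^\alpha$ and $G_+/X^{\alpha+1}$ are bounded above and below on $[0,\pi/x]$, and tend pointwise to $1$.

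Let $s=rg(0)/(1-r)\in[0,\infty]$, which is of exact order $b_0/x$. Along a subsequence, $s$ has a limit in $[0,\infty]$. Put $A=(1+s)G/(1+sG)$, with $A=1$ if $s=\infty$. Then $0<A\le1$ on $[0,\pi/x]$, and $A$ has a positive pointwise limit $A_\infty$. We have $V={\rm span}\{A/G,\,A\}$. Up to constant factors, $g^2/f$ and $g_+/f$ are $AG$ and $AG_+/G$. These converge in $L^2(0,\infty)$ to $A_\infty X^\alpha$ and $A_\infty X$.

Suppose first that $s$ has a finite limit. Then $A\to A_\infty$ in $L^2$. Since $1\le A/G\le1+s$, the normalized function $A/G$ tends weakly to $0$. So $1/I$ tends to the squared correlation of $X^\alpha$ and $X$ under the law proportional to $A_\infty^2\,d\omega$. This limit is positive, and it equals $1$ if $\nu\to1/2$.

Suppose now that $s\to\infty$, so that $A_\infty=1$. Then $V={\rm span}\{1,Z\}$, where $Z=1/(G+1/s)$ is increasing and tends pointwise to $X^{-\alpha}$. Let $\phi$ be a unit vector of $V$, fix $M>0$, and let $\pi/x\ge3M$. Since $\phi$ is monotone on $[0,\pi/x]$, we have $|\phi|\le M^{-1/2}$ on $[M,2M]$. Moreover
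$$
|\phi(M)-\phi(0)|=\frac{Z(M)-Z(0)}{Z(2M)-Z(M)}\,|\phi(2M)-\phi(M)|,
$$
and the limit of the fraction is at most $1$, because $X^{-\alpha}$ is convex. Hence $\limsup\,\sup_{[0,M]}|\phi|\le3M^{-1/2}$. As $M$ is arbitrary, all unit vectors of $V$ tend weakly to $0$. The projections on $V$ are thus negligible, and
$$
I\to\frac{\int X^2\,\int X^{2\alpha}}{\left(\int X^{\alpha+1}\right)^2}={\rm ineff}(\nu),
$$
since $\int_0^\infty X^{\nu+1/2}d\omega=1/(2C_\nu)$. This proves Part 3. Note that ${\rm ineff}(1/2)=1$.

We have shown that every sequence of parameters along which $\nu$ converges in $(0,\infty)$ has a subsequence along which $I$ has a finite limit, and that this limit is $1$ if $\nu\to1/2$. This proves Part 2. \hfill$\Box$

\end{document}
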